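# A Short Regret Analysis for Topic-Aware Contextual Cascading Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Choi, Hwang and Oh (2026) introduced a cascading bandit whose click probabilities depend on the ordered list of topics already shown. Their main theorem bounds the regret of the algorithm `TopicCB-UCB` by $\widetilde{\mathcal O}(\bar p^{(K-1)/2}d\sqrt T+Kd^2+\kappa_\star d^2)$. Here $K$ is the cascade length, $d$ the dimension, $T$ the horizon, $\bar p$ the largest no-click probability of an item, and $\kappa_\star$ the largest inverse slope of the logistic link. We give a short, self-contained proof for the same algorithm, tuning and assumptions. The proof treats each cascade as a single unit, and it controls the estimated Hessian by an elliptical potential lemma that tolerates the deletion of a few past rounds. It yields the stronger bound $\widetilde{\mathcal O}(\bar p^{K/2}d\sqrt T+\kappa_\star d^2)$, which has no term linear in $K$.

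## 1 Introduction

A reader scanning a news digest usually stops at the first story of interest, and the appeal of a story may depend on the subjects listed above it. Choi, Hwang and Oh [5] model this situation by *Topic-aware contextual Cascading Bandits* (TopicCB). They show that an optimistic algorithm has a leading regret term that decays geometrically in the cascade length $K$, although reordering a cascade changes its reward.

Their proof, the only earlier one we know, has to overcome three difficulties. Up to $K$ observations arrive between parameter updates. The logistic link is only locally close to linear. Finally, the bonus uses the Hessian at the current estimate, and this matrix need not increase with time. To handle these, [5] divides positions into three classes, introduces a second confidence radius and four families of auxiliary matrices, and sums first- and second-order errors separately using matrix-shrinkage inequalities. *How much of this machinery does the theorem need?*

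We show that three elementary lemmas suffice. The contributions are as follows.

- **One inequality per cascade.** The regret of a round is at most its no-click probability, and a round without a click reveals every position. So a very uncertain cascade can be charged directly to the information it reveals. For every other cascade, a first-order bound and a telescoping sum suffice. No within-cascade matrices or second-order terms appear.
- **A potential lemma with deletions.** At any given time, the estimate misjudges the curvature of only a few past observations. A greedy binning argument shows that the elliptical potential bound survives their removal, even though the removed set changes with time.
- **A stronger conclusion.** We recover [5, Theorem 1] without its $Kd^2$ term and with $\bar p^{K/2}$ in place of $\bar p^{(K-1)/2}$. Every step is proved here, including the confidence bound.

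### 1.1 Related Work

**Cascading bandits.** Learning under cascade feedback was studied by Kveton et al. [9]. The event that the entire list is observed already plays a role in [10, 12], whose bounds pay the inverse of a lower bound on its probability. Here that probability itself bounds the regret of the round, so no such factor arises. Weighting errors by reach probabilities and variances before applying Cauchy–Schwarz comes from the triggered-arm literature [13, 14, 15]. Leading terms that decrease in $K$ were obtained by Choi, Lee and Oh [6] for order-independent rewards and by [5] for TopicCB. The second case in the proof of our Lemma B.1 is a streamlined form of the Cauchy–Schwarz step in [5].

**Logistic bandits.** Comparing slopes of the link through self-concordance is standard [2, 7]. The probability bound and part (i) of Lemma A.1 are fixed-time versions of Theorems 3.1 and 3.2 of Lee, Yun and Jun [11]. We reproduce their argument, whose volume comparison goes back to Blum and Kalai [4]. Lower-bounding the estimated Hessian by its well-estimated summands is also done in [5, Lemma D.4]. There the retained observations must stay well estimated forever, whereas we select them anew in each round. Bakhtiari et al. [3] likewise localize at a scale of order $1/\kappa$ to move $\kappa$ into an additive term, for an algorithm based on loss level sets.

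**Potential arguments.** Lemma B.2 combines the usual determinant argument [1] with a division of the past into disjoint bins. That device is borrowed from the eluder-dimension analysis of Russo and Van Roy [16]. Clipping squared widths at a level below one also appears in Takemura et al. [17], where the level is the inverse batch size.

## 2 Preliminaries

**Notation.** Write $[n]=\{1,\dots,n\}$ and $\|u\|_{\mathbf A}^2=u^\top\mathbf Au$. The logistic function $\mu(v)=1/(1+e^{-v})$ satisfies $\dot\mu=\mu(1-\mu)\le1/4$. Since $|(\log\dot\mu)'|=|1-2\mu|\le1$,

$$\dot\mu(v)\ge e^{-|v-v'|}\,\dot\mu(v')\qquad\text{for all }v,v'\in\mathbb R.\tag{1}$$

**Problem setting.** We use the model of [5]. Each of finitely many items $a$ has a topic $z_a$. A cascade is a list $C=(a_1,\dots,a_K)$ of items with pairwise distinct topics, and the set $\Pi$ of cascades is nonempty. The topic history before position $k$ is $s_k=(z_{a_1},\dots,z_{a_{k-1}})$. A history–item pair $(s,a)$ is *feasible* if $|s|<K$ and $z_a\notin s$.

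Histories have known features $\phi(s)\in\mathbb R^{d_h}$. In round $t$ the learner sees item features $x_{t,a}\in\mathbb R^{d_a}$, which may depend on the past. After history $s$, item $a$ is clicked with probability

$$\mu\big(\phi(s)^\top\Theta_\star x_{t,a}\big)=\mu\big(\varphi_t(s,a)^\top\theta_\star\big),$$

where $\varphi_t(s,a)=x_{t,a}\otimes\phi(s)$, the parameter $\theta_\star=\mathrm{vec}(\Theta_\star)\in\mathbb R^d$ is unknown, and $d=d_hd_a$.

The learner plays $C_t\in\Pi$. Let $u_{t,1},\dots,u_{t,K}$ be the vectors $\varphi_t(s_k,a_k)$ along $C_t$. Let $\mathcal F_t$ contain everything up to and including the choice of $C_t$, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Given $\mathcal F_t$, the outcomes $Y_{t,k}\sim\mathrm{Bernoulli}(\mu(u_{t,k}^\top\theta_\star))$ are independent. Only the first $n_t$ outcomes are observed, where $n_t$ is the position of the first click, or $K$ if there is none.

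The expected reward and the regret are

$$f_t(C)=1-\prod_{k=1}^K\Big(1-\mu\big(\varphi_t(s_k,a_k)^\top\theta_\star\big)\Big),$$

$$\mathrm{Regret}_T=\mathbb E\sum_{t=1}^T\Delta_t,\qquad \Delta_t=\max_{C\in\Pi}f_t(C)-f_t(C_t).$$

## 3 Main Results

### 3.1 Algorithm

We recall `TopicCB-UCB` with exactly the tuning of [5, Theorem 1].

**Estimation and confidence radius.** Let $\mathcal D_t$ be the multiset of observations $(u_{\tau,k},Y_{\tau,k})$ with $\tau<t$ and $k\le n_\tau$. Given a norm bound $S>0$, let $\hat\theta_t$ be the minimum-norm minimizer, over the ball $\mathcal B=\{\theta:\|\theta\|_2\le S\}$, of the negative log-likelihood

$$\mathcal L_t(\theta)=\sum_{(u,y)\in\mathcal D_t}\Big(\log\big(1+e^{u^\top\theta}\big)-y\,u^\top\theta\Big).$$

With $\lambda=1/(4S^2)$ and $\delta=1/(T+1)$, set

$$\mathbf H_t=\lambda\mathbf I+\sum_{(u,y)\in\mathcal D_t}\dot\mu(u^\top\hat\theta_t)\,uu^\top,$$

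$$\beta_t^2=\log\frac1\delta+d\log\max\Big\{e,\frac{2eS(t-1)K}{d}\Big\},\qquad\gamma_t^2=2(1+S)(1+\beta_t^2).$$

The optimistic logit of a feature vector $u$ is $U_t(u)=u^\top\hat\theta_t+\gamma_t\|u\|_{\mathbf H_t^{-1}}$. The optimistic click probability is $\tilde p_t(s,a)=\mu(U_t(\varphi_t(s,a)))$.

**Cascade selection.** The algorithm sets $\widetilde V_t(s)=0$ for $|s|=K$ and performs a Bellman backup, which can be written as

$$1-\widetilde V_t(s)=\min_{a:\,z_a\notin s}\big(1-\tilde p_t(s,a)\big)\big(1-\widetilde V_t((s,z_a))\big).$$

It forms $C_t$ by following minimizing items from the empty history. By backward induction, these choices minimize the product of the optimistic no-click probabilities. Thus, if $\tilde f_t$ denotes the reward computed from $\tilde p_t$,

$$\tilde f_t(C_t)=\max_{C\in\Pi}\tilde f_t(C).\tag{2}$$

This is the only property of the planner that the analysis uses.

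### 3.2 Regret Bound

**Assumption 1** (Boundedness). Always $\|x_{t,a}\|_2\le1$ and $\|\phi(s)\|_2\le1$, and $\|\Theta_\star\|_{\mathrm F}\le S$. Consequently $\|\varphi_t(s,a)\|_2\le1$ and $\theta_\star\in\mathcal B$.

**Definition 1** (Instance constants). Let $\bar p$ and $\kappa_\star$ be the smallest constants such that, almost surely, for all $t\in[T]$ and all feasible $(s,a)$,

$$1-\mu\big(\varphi_t(s,a)^\top\theta_\star\big)\le\bar p,\qquad\dot\mu\big(\varphi_t(s,a)^\top\theta_\star\big)\ge1/\kappa_\star.$$

**Theorem 1** (Regret of `TopicCB-UCB`). *Let $\Lambda=\log\big(1+S^2TK/(2d)\big)$. Under Assumption 1,*

$$\mathrm{Regret}_T\le12\,\gamma_T\sqrt{\bar p^{K}\,Td\Lambda}+33\,\kappa_\star\gamma_T^2\,d\Lambda+1.\tag{3}$$

*For fixed $S$ we have $\gamma_t\le\gamma_T=\mathcal O\big(\sqrt{d\log(1+TK)}\big)$ for all $t\le T$, and hence*

$$\mathrm{Regret}_T=\widetilde{\mathcal O}\Big(\bar p^{K/2}d_hd_a\sqrt T+\kappa_\star d_h^2d_a^2\Big).$$

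**Discussion of Theorem 1.** Since $\bar p\le1$, this implies [5, Theorem 1]. Nothing is lost in the dependence on $S$: for all parameter values, the right side of (3) is at most 13 times the explicit bound in [5, Eq. (27)].

This comparison matters because $\kappa_\star\le4e^S$. If constants exponential in $S$ were acceptable, one could use $\dot\mu(u^\top\hat\theta_t)\ge e^{-S}\dot\mu(u^\top\theta_\star)$ and replace Lemma B.2 by the ordinary potential argument. Allowing deletions keeps such factors out of the leading term.

### 3.3 Regret Analysis

The proof follows one scalar per round. Define the information gained in round $t$ and its clipped size by

$$\mathbf G_t=\sum_{k\le n_t}\dot\mu(u_{t,k}^\top\theta_\star)\,u_{t,k}u_{t,k}^\top,\qquad\xi_t=\min\Big\{\frac1{\kappa_\star},\;4\gamma_T^2\,\mathrm{tr}(\mathbf H_t^{-1}\mathbf G_t)\Big\}.\tag{4}$$

First, a likelihood bound, valid in each round with probability at least $1-\delta$, gives optimism. The same bound shows that at most $4\kappa_\star\beta_T^2$ past logits are misestimated by more than one (Lemma A.1).

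Second, in each round where the likelihood bound holds, $\Delta_t\le2\sqrt{\bar p^K\,\mathbb E_t\xi_t}+\kappa_\star\mathbb E_t\xi_t$ (Lemma B.1). This replaces the position-wise decomposition and the second-order expansion of [5]. It also removes the need for within-cascade matrices and for the shrinkage inequality of [8].

Third, in those rounds $e\mathbf H_t$ dominates the sum of all but a few earlier matrices $\mathbf G_\tau$. As a result, the corresponding $\xi_t$ sum to $\mathcal O(\gamma_T^2d\Lambda)$ (Lemma B.2). This replaces the second radius, the filtered Hessian and both counts of exceptional positions in [5].

Appendices A and B contain the complete proof.

## 4 Conclusion

The regret theorem for TopicCB follows from a likelihood bound, an inequality for a single cascade, and a determinant argument. Working with whole rounds shortens the proof and shows that the additive cost linear in $K$ can be dropped without changing the algorithm. Topics enter only through (2), so the argument applies to any logistic cascade model with bounded features and an exact optimistic planner. We have not revisited the separate lower bound of [5].

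## References

[1] Y. Abbasi-Yadkori, D. Pál, and C. Szepesvári. Improved algorithms for linear stochastic bandits. *NeurIPS*, 2011.

[2] F. Bach. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 4:384–414, 2010.

[3] A. Bakhtiari, A. Ayoub, S. Robertson, D. Janz, and C. Szepesvári. Eluder dimension: localise it! *NeurIPS*, 2025. Corrected version: arXiv:2601.09825.

[4] A. Blum and A. Kalai. Universal portfolios with and without transaction costs. *Machine Learning*, 35:193–205, 1999.

[5] H. Choi, T. Hwang, and M. Oh. Topic-aware contextual cascading bandits. *NeurIPS*, 2026.

[6] H. Choi, J. Lee, and M. Oh. True impact of cascade length in contextual cascading bandits. *NeurIPS*, 2025.

[7] L. Faury, M. Abeille, C. Calauzènes, and O. Fercoq. Improved optimistic algorithms for logistic bandits. *ICML*, 2020.

[8] R. Jin, D. Simchi-Levi, L. Wang, X. Wang, and S. Yang. Shrinking the upper confidence bound: A dynamic product selection problem for urban warehouses. *Management Science*, 67(8):4756–4771, 2021.

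[9] B. Kveton, C. Szepesvári, Z. Wen, and A. Ashkan. Cascading bandits: Learning to rank in the cascade model. *ICML*, 2015.

[10] B. Kveton, Z. Wen, A. Ashkan, and C. Szepesvári. Combinatorial cascading bandits. *NeurIPS*, 2015.

[11] J. Lee, S.-Y. Yun, and K.-S. Jun. A unified confidence sequence for generalized linear models, with applications to bandits. *NeurIPS*, 2024. arXiv:2407.13977.

[12] S. Li, B. Wang, S. Zhang, and W. Chen. Contextual combinatorial cascading bandits. *ICML*, 2016.

[13] X. Liu, J. Zuo, S. Wang, C. Joe-Wong, J. C. S. Lui, and W. Chen. Batch-size independent regret bounds for combinatorial semi-bandits with probabilistically triggered arms or independent arms. *NeurIPS*, 2022.

[14] X. Liu, J. Zuo, S. Wang, J. C. S. Lui, M. Hajiesmaili, A. Wierman, and W. Chen. Contextual combinatorial bandits with probabilistically triggered arms. *ICML*, 2023.

[15] X. Liu, X. Dai, X. Wang, M. Hajiesmaili, and J. C. S. Lui. Combinatorial logistic bandits. *ACM SIGMETRICS*, 2025. arXiv:2410.17075.

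[16] D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. *NeurIPS*, 2013.

[17] K. Takemura, S. Ito, D. Hatano, H. Sumita, T. Fukunaga, N. Kakimura, and K. Kawarabayashi. Near-optimal regret bounds for contextual combinatorial semi-bandits with linear payoff functions. *AAAI*, 2021. arXiv:2101.07957.

## A Concentration Bounds

### A.1 The likelihood event

Let $\mathcal E_t=\{\mathcal L_t(\theta_\star)-\mathcal L_t(\hat\theta_t)\le\beta_t^2\}$. This event belongs to $\mathcal F_t$.

**Lemma A.1** (Likelihood bound). *For each $t$, $\mathbb P(\mathcal E_t)\ge1-\delta$. On $\mathcal E_t$:*

*(i) $\|\hat\theta_t-\theta_\star\|_{\mathbf H_t}\le\gamma_t$;*

*(ii) at most $4\kappa_\star\beta_t^2$ observations $(u,y)\in\mathcal D_t$ satisfy $|u^\top(\hat\theta_t-\theta_\star)|>1$.*

### A.2 Proof of Lemma A.1

**Probability of the event.** For fixed $\theta$, the variable $\exp(\mathcal L_t(\theta_\star)-\mathcal L_t(\theta))$ is the product over $\tau<t$ of the likelihood ratios of the feedback in round $\tau$. Each ratio has conditional mean one given $\mathcal F_\tau$, so the product has mean one. Its average $W$ over uniform $\theta\in\mathcal B$ also has mean one. By Markov's inequality, $W\le1/\delta$ with probability at least $1-\delta$.

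The function $\mathcal L_t$ is $n$-Lipschitz with $n=(t-1)K$. Put $c=1/\max\{1,2Sn/d\}$. The set $(1-c)\hat\theta_t+c\mathcal B$ lies in $\mathcal B$ and occupies a fraction $c^d$ of its volume. On this set, $\mathcal L_t\le\mathcal L_t(\hat\theta_t)+2Scn\le\mathcal L_t(\hat\theta_t)+d$. Hence

$$W\ge(c/e)^d\exp\big(\mathcal L_t(\theta_\star)-\mathcal L_t(\hat\theta_t)\big).$$

Since $\beta_t^2=\log(1/\delta)+d\log(e/c)$, the inequality $W\le1/\delta$ implies $\mathcal E_t$.

**Consequences of the event.** For an observation $(u,y)$, write $\eta=u^\top\theta_\star$, $\hat\eta=u^\top\hat\theta_t$ and $h=|\eta-\hat\eta|\le2S$. Expanding its loss to first order at $\hat\eta$ leaves the remainder

$$D(u)=\int_{\hat\eta}^{\eta}(\eta-v)\,\dot\mu(v)\,dv\ \ge0.$$

Optimality of $\hat\theta_t$ over $\mathcal B$ gives $\nabla\mathcal L_t(\hat\theta_t)^\top(\theta_\star-\hat\theta_t)\ge0$. Therefore $\sum_{(u,y)\in\mathcal D_t}D(u)\le\beta_t^2$ on $\mathcal E_t$. The two claims follow by applying (1) at the two endpoints of the integral.

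At $\hat\eta$, we obtain

$$D(u)\ge\dot\mu(\hat\eta)\int_0^h(h-r)e^{-r}dr=\dot\mu(\hat\eta)\,(e^{-h}-1+h)\ge\frac{\dot\mu(\hat\eta)\,h^2}{2+h}.$$

The last step is equivalent to $(2+h)e^{-h}+h-2\ge0$. This expression vanishes at $0$ and has derivative $1-(1+h)e^{-h}\ge0$. Summing over observations gives

$$\|\hat\theta_t-\theta_\star\|_{\mathbf H_t}^2\le(2+2S)\beta_t^2+4S^2\lambda\le\gamma_t^2,$$

which is (i).

At $\eta$, we obtain, whenever $h>1$,

$$D(u)\ge\dot\mu(\eta)\int_0^1re^{-r}dr\ge\frac{1-2/e}{\kappa_\star}\ge\frac1{4\kappa_\star}.$$

As the remainders sum to at most $\beta_t^2$, this proves (ii). ∎

## B Regret Upper Bound

### B.1 Lemmas used in the regret analysis

The first lemma concerns one fixed cascade, and the second is deterministic. Both are proved in Appendix B.3.

**Lemma B.1** (One cascade). *For $k\in[K]$, let $p_k=\mu(\eta_k)$ with $\dot\mu(\eta_k)\ge1/\kappa>0$, and let $w_k\ge0$. Let $n$ be the number of observed positions in a cascade with click probabilities $p_1,\dots,p_K$. Define*

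$$Q=\prod_{k=1}^K(1-p_k),\qquad Q'=\prod_{k=1}^K\big(1-\mu(\eta_k+w_k)\big),\qquad\xi=\min\Big\{\frac1\kappa,\sum_{k\le n}\dot\mu(\eta_k)w_k^2\Big\}.$$

*Then $Q-Q'\le2\sqrt{Q\,\mathbb E\xi}+\kappa\,\mathbb E\xi$.*

**Lemma B.2** (Elliptical potential with deletions). *Let $\mathbf G_1,\dots,\mathbf G_T$ be positive semidefinite $d\times d$ matrices of trace at most $b$. Let $\lambda>0$, let $m\ge1$ be an integer, and let $\mathcal T\subseteq[T]$. Suppose that for each $t\in\mathcal T$ there is a set $\mathcal R_t$ of at most $m$ indices with*

$$\mathbf A_t\succeq\lambda\mathbf I+\sum_{\tau<t,\ \tau\notin\mathcal R_t}\mathbf G_\tau.$$

*Then*

$$\sum_{t\in\mathcal T}\min\Big\{\frac1m,\ \mathrm{tr}(\mathbf A_t^{-1}\mathbf G_t)\Big\}\le3d\log\Big(1+\frac{Tb}{2d\lambda}\Big).$$

### B.2 Proof of Theorem 1

Write $\gamma=\gamma_T$, and recall $\mathbf G_t$ and $\xi_t$ from (4). The radii $\beta_t$ and $\gamma_t$ are nondecreasing in $t$.

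**Bounding one round.** On $\mathcal E_t$, Lemma A.1(i) and Cauchy–Schwarz give, for every $u$,

$$u^\top\theta_\star\le U_t(u)\le u^\top\theta_\star+2\gamma\|u\|_{\mathbf H_t^{-1}}.$$

The left inequality and (2) imply $\max_Cf_t(C)\le\tilde f_t(C_t)$. Apply Lemma B.1 conditionally on $\mathcal F_t$, with

$$\eta_k=u_{t,k}^\top\theta_\star,\qquad w_k=2\gamma\|u_{t,k}\|_{\mathbf H_t^{-1}},\qquad\kappa=\kappa_\star.$$

Then $\xi=\xi_t$, $f_t(C_t)=1-Q$ and $Q\le\bar p^K$. The right inequality above gives $\tilde f_t(C_t)\le1-Q'$. Hence, on $\mathcal E_t$,

$$\Delta_t\le Q-Q'\le2\sqrt{\bar p^K\,\mathbb E_t\xi_t}+\kappa_\star\mathbb E_t\xi_t.\tag{5}$$

**Summing the information.** Fix a sample path. Let $\mathcal T$ be the set of rounds $t$ in which $\mathcal E_t$ holds, and let $m=\lfloor4\kappa_\star\beta_T^2\rfloor\ge1$.

For $t\in\mathcal T$, let $\mathcal R_t$ consist of the rounds $\tau<t$ that contain an observation with $|u^\top(\hat\theta_t-\theta_\star)|>1$. Lemma A.1(ii) gives $|\mathcal R_t|\le m$. By (1), every observation from the other past rounds satisfies $e\,\dot\mu(u^\top\hat\theta_t)\ge\dot\mu(u^\top\theta_\star)$. Therefore

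$$\mathbf A_t:=e\mathbf H_t\succeq\lambda\mathbf I+\sum_{\tau<t,\ \tau\notin\mathcal R_t}\mathbf G_\tau.$$

Since $m\le4e\kappa_\star\gamma^2$, we have $\xi_t\le4e\gamma^2\min\{1/m,\mathrm{tr}(\mathbf A_t^{-1}\mathbf G_t)\}$. Lemma B.2 with $b=K/4$ and $\lambda=1/(4S^2)$ now gives, on every path,

$$\sum_{t=1}^T\mathbf 1_{\mathcal E_t}\,\xi_t\le12e\,\gamma^2d\Lambda\le33\,\gamma^2d\Lambda.\tag{6}$$

**Taking expectations.** Let $Z=\sum_t\mathbf 1_{\mathcal E_t}\mathbb E_t\xi_t$. Because $\mathcal E_t\in\mathcal F_t$, the tower rule and (6) give $\mathbb EZ\le33\gamma^2d\Lambda$. Since $\Delta_t\le1$, the rounds in which $\mathcal E_t$ fails contribute at most $\delta T\le1$ in expectation. Summing (5) over the other rounds, and using Cauchy–Schwarz and Jensen's inequality,

$$\mathrm{Regret}_T\le2\sqrt{\bar p^K\,T\,\mathbb EZ}+\kappa_\star\mathbb EZ+1.$$

As $2\sqrt{33}<12$, this proves (3). The stated order of $\gamma_T$ is immediate from its definition. ∎

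### B.3 Proofs of Lemmas

#### B.3.1 Proof of Lemma B.1

*Case 1: $\sum_{k=1}^K\dot\mu(\eta_k)w_k^2>1/\kappa$.* With probability $Q$ nothing is clicked, and then $n=K$ and $\xi=1/\kappa$. Thus $Q-Q'\le Q\le\kappa\,\mathbb E\xi$.

*Case 2: $\sum_{k=1}^K\dot\mu(\eta_k)w_k^2\le1/\kappa$.* Now every $w_k\le1$, and the clipping in $\xi$ has no effect. Let $\rho_k=\prod_{j\le k}(1-p_j)$, so that $\rho_0=1$ and $\rho_K=Q$. Position $k$ is observed with probability $\rho_{k-1}$, and $\dot\mu(\eta_k)=p_k(1-p_k)$. Hence

$$\mathbb E\xi=\sum_{k=1}^K\rho_k\,p_kw_k^2.$$

Using $e^w-1\le2w$ on $[0,1]$,

$$\frac{1-p_k}{1-\mu(\eta_k+w_k)}=1+p_k(e^{w_k}-1)\le e^{2p_kw_k}.$$

Multiplying over $k$ gives $Q'\ge Q\exp(-2\sum_kp_kw_k)\ge Q\,(1-2\sum_kp_kw_k)$. By Cauchy–Schwarz,

$$Q-Q'\le2Q\sum_kp_kw_k\le2Q\Big(\sum_k\frac{p_k}{\rho_k}\Big)^{1/2}(\mathbb E\xi)^{1/2}.$$

Finally, $p_k/\rho_k=1/\rho_k-1/\rho_{k-1}$, so the sum in parentheses telescopes to $1/Q-1\le1/Q$. Therefore $Q-Q'\le2\sqrt{Q\,\mathbb E\xi}$. ∎

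#### B.3.2 Proof of Lemma B.2

Keep $2m$ matrices $\mathbf V_1,\dots,\mathbf V_{2m}$, called bins, each initially equal to $(\lambda/m)\mathbf I$. Process the indices $t\in\mathcal T$ in increasing order. At step $t$, let

$$\sigma_t=\max_j\ \mathrm{tr}(\mathbf V_j^{-1}\mathbf G_t),$$

and add $\mathbf G_t$ to a bin that attains the maximum.

For $\mathbf M\succeq0$ we have $\det(\mathbf I+\mathbf M)\ge1+\mathrm{tr}\,\mathbf M$. Taking $\mathbf M=\mathbf V_j^{-1/2}\mathbf G_t\mathbf V_j^{-1/2}$ shows that step $t$ multiplies the determinant of the chosen bin by at least $1+\sigma_t$. At the end, the $2md$ eigenvalues of the matrices $(m/\lambda)\mathbf V_j$ have average at most $1+Tb/(2d\lambda)$. By the AM–GM inequality,

$$\sum_{t\in\mathcal T}\log(1+\sigma_t)\le\sum_{j=1}^{2m}\log\det\Big(\frac m\lambda\mathbf V_j\Big)\le2md\log\Big(1+\frac{Tb}{2d\lambda}\Big).\tag{7}$$

Now consider the bins just before step $t$. At most $m$ of them have received a matrix $\mathbf G_\tau$ with $\tau\in\mathcal R_t$. Choose a set $J$ of exactly $m$ bins that have not. Their initial values sum to $\lambda\mathbf I$, and each earlier matrix went into at most one bin, so $\mathbf A_t\succeq\sum_{j\in J}\mathbf V_j$.

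The map $\mathbf V\mapsto\mathrm{tr}(\mathbf V^{-1}\mathbf G_t)$ is nonincreasing and convex on positive definite matrices. Indeed, it is a sum of terms $y^\top\mathbf V^{-1}y=\max_v\,(2v^\top y-v^\top\mathbf Vv)$. Consequently,

$$m\,\mathrm{tr}(\mathbf A_t^{-1}\mathbf G_t)\le\mathrm{tr}\Big(\Big(\frac1m\sum_{j\in J}\mathbf V_j\Big)^{-1}\mathbf G_t\Big)\le\frac1m\sum_{j\in J}\mathrm{tr}(\mathbf V_j^{-1}\mathbf G_t)\le\sigma_t.$$

It follows that

$$\min\Big\{\frac1m,\ \mathrm{tr}(\mathbf A_t^{-1}\mathbf G_t)\Big\}\le\frac{\min\{1,\sigma_t\}}m\le\frac3{2m}\log(1+\sigma_t).$$

Summing over $t\in\mathcal T$ and applying (7) proves the lemma. ∎
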